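# Range Aggregation in Planar Graphs Without Subtraction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh, Ding, Sarkar and Gao count the events in a region bounded by shortest paths by summing a differential form around its boundary. The method depends on cancellation, so it does not apply to maxima or to other aggregates that have no inverse. This paper asks whether the subtraction is necessary, and shows that it is not. In every connected undirected plane graph with $n$ vertices and unique shortest paths, one can choose $O(n\log^7 n)$ sets of faces such that every disk bounded by $k$ shortest paths is a disjoint union of $O(k\log n)$ of them. The best earlier bound we know at near-linear storage needs about $\sqrt n$ sets per query. For fixed $k$ and $\log^8 n\le s\le n$, storing $sn$ sets reduces the number to $O(\log n/\log s)$. This is optimal in the worst case, already for triangles, even against schemes that use arbitrary linear combinations. Costs are measured in partial sums stored and retrieved. The time needed to select the partial sums is polynomial and is not optimized.**

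***Index Terms*—range query, planar graphs, partial sums, semigroup model, shortest paths**

## I. Introduction

Suppose each face of a planar map holds a sensor reading, and a query asks for the aggregate inside a region bounded by a few shortest paths. Ghosh, Ding, Sarkar and Gao [8] introduced these ranges and proposed answering them from pre-computed partial sums, or *p-sums*. They convert face counts into signed edge values [13] and add these values around the boundary. Contributions from outside the region cancel.

Many aggregates cannot cancel. Examples are the highest pollution reading, a sketch of the distinct devices seen, and a mergeable quantile summary. For these, the region itself must be assembled from stored parts. A thin region between two paths then looks difficult, because its parts seem to depend on both paths at once. This raises the question studied here:

*Does range aggregation over regions bounded by shortest paths need subtraction?*

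### A. Related Work

**Queries with Subtraction.** Cohen's separator construction [7] writes every shortest path of a planar graph as $O(\log n)$ out of $O(n\log n)$ stored paths. Combined with differential forms [13], it gives $O(k\log n)$ signed terms for a region with $k$ sides. Exact distance oracles such as [10] also concern sums along paths, so they reach two-dimensional ranges only through cancellation.

**Queries without Subtraction.** Spanning paths of low crossing number [5] apply to our ranges. For fixed $k$, they give linear storage and about $\sqrt n$ terms per query, and we know no better bound at near-linear storage. For Euclidean triangles this is essentially optimal: with $n$ points and $m$ stored sums, some query needs $\Omega(n/\sqrt m)$ terms [3]. There are also geometric problems in which forbidding non-monotone operations costs a polynomial factor [4]. Cabello [2] computes sums and maxima over Voronoi cells in planar graphs, but those cells are bounded by bisectors rather than shortest paths.

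**Privacy.** The main aim of [8] is private release. Bodwin et al. [1] later showed that shortest paths in planar graphs can have hereditary discrepancy $\tilde\Omega(n^{1/4})$, which rules out polylogarithmic error for private path queries. We make no privacy claim and use no theorem of [8].

### B. Our Contribution

Let the graph be connected, undirected and plane, with unique shortest paths, and let the ranges be disks.

- With $O(n\log^7 n)$ p-sums, every range with $k$ sides is a disjoint union of $O(k\log n)$ p-sums (Theorem 3.8). One family serves all $k$ and all associative, commutative aggregates.
- For fixed $k\ge3$ and storage $sn$ with $\log^8 n\le s\le n$, the worst-case number of terms is $\Theta(\log n/\log s)$, with or without subtraction (Corollary 4.3).

The main step concerns the strip between two paths. We sort these strips into types, so that each path takes part in only polylogarithmically many types. Within a type, any left wall can be paired with any right wall, and the winding number stays in $\{0,1\}$. Winding numbers are additive, so the membership of each face then depends on only one wall. The strip therefore splits into two stored sets, one for each wall.

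## II. Preliminaries

### A. Data model and range queries

Let $G=(V,E)$ be a connected simple undirected graph on $n$ vertices, embedded in the sphere, with positive edge lengths and unique shortest paths. We call the shortest paths *geodesics*. The upper bound uses only the following property.

**(C)** *Two geodesics meet in a path (possibly a single vertex) or not at all.*

A *$k$-gon* is the set of faces on the left of a directed simple cycle $Z$ that is a concatenation of at most $k$ geodesics. These geodesics are its *sides*, and their endpoints are its *corners*.

Each face holds a value in a commutative semigroup. A p-sum is the aggregate over a set of faces, and we identify it with that set. The choice of p-sums, and of those used for a query, may depend on $G$ but not on the values. Logarithms are to base 2.

### B. Reduction to degree three

Replace each vertex of degree above three by a tree of maximum degree three, respecting the embedding. This preserves the faces and leaves $O(n)$ vertices. Call a path of the new graph a geodesic if contracting the trees turns it into a geodesic of $G$.

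Two paths in a tree meet in a path or not at all, so (C) still holds. Every $k$-gon remains a $k$-gon. In Section III we therefore assume maximum degree three.

### C. Two topological tools

**(N)** *Disjoint path-connected subsets of a closed disk cannot contain four points that alternate between them along its boundary.*

The *winding function* of a closed curve on the sphere is an integer function on its complement that increases by one on crossing the curve from right to left, counted with multiplicity. It is unique up to an additive constant. Up to that constant, it depends linearly on the curve viewed as a formal sum of directed arcs.

## III. Subtraction-Free p-sums on Planar Graphs

Fix an integer $\tau\ge1$, which trades storage for query cost. Algorithm 1 outlines the construction.

**Algorithm 1** Create subtraction-free p-sums on $G$

```
1: Split G recursively into connected pieces (Section III-A).
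2: Combine pieces that are close in the hierarchy into groups.
3: For each group, store its total, the shadow of each route,
   and the halves of its ladders (Section III-B).
```

### A. Planar separators and connected pieces

For a vertex set $R$, let $B(R)$ be the number of edges leaving $R$. The following hierarchy uses the standard alternation between size and boundary, as in [9].

**Lemma 3.1.** *There is a binary tree of vertex sets, called pieces, with root $V$ and singleton leaves, in which children partition their parent. Every piece induces a connected subgraph, the depth is $O(\log n)$, and $\sum_R B(R)^2=O(n\log n)$.*

*Proof:* We use Miller's theorem [11]. Let a 2-connected plane graph have $r$ vertices, faces of bounded size, and face weights that sum to 1 with none above $2/3$. Then it has a simple cycle of length $O(\sqrt r)$ with weight at most $2/3$ on each side.

Consider a piece with $r$ vertices and vertex weights that sum to 1, none above $1/4$. We claim that it splits into two connected parts, each of weight at most $3/4$, with $O(\sqrt r)$ edges between them.

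If a bridge gives such a split, use it. Otherwise direct each bridge toward its heavier side, and take a 2-edge-connected component $C$ with no outgoing bridge. Each part hanging from $C$ weighs less than $1/4$, so $C$ is not a single vertex. Since degrees are at most three, $C$ is 2-connected and each of its vertices has at most one hanging part. Move the weight of that part to the vertex, which then weighs at most $1/2$.

Apply Miller's theorem to the dual of $C$ with each edge subdivided once. Its faces have size at most six. A simple dual cycle splits $C$ into two connected parts, and reattaching the hanging parts proves the claim.

At even depths use uniform weights. At odd depths weight each vertex by its number of edges leaving the piece. The claim applies unless $|R|<4$ or $B(R)<12$, respectively. In those cases split off a leaf of a spanning tree. The depth is then $O(\log n)$.

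Let $x_d$ be the Euclidean norm of the vector $(B(R))$ over the pieces at depth $d$. The boundary of a child consists of inherited edges and the new cut. The new cuts form a vector of norm $O(\sqrt n)$. The inherited counts have squared norm at most $x_d^2$, and at most $\frac34x_d^2+O(n)$ when $d$ is odd. Hence $x_{d+2}\le\sqrt{3/4}\,x_d+O(\sqrt n)$, so $x_d=O(\sqrt n)$. Sum over the depths. □

### B. Routes, ladders and p-sums

Let $R_0\supset R_1\supset\dots\supset R_j$ be a downward path in the hierarchy, where $0\le j<\tau$ and $R_j$ is not a leaf. The siblings of $R_1,\dots,R_j$ and the two children of $R_j$ partition $R_0$. We call this partition a *frame* of $R_0$. A *group* is a nonempty subset of a frame.

Draw a small closed disk around each vertex and a thin band along each edge. Let $N(R)$ be the union of the disks of $R$ and the bands of the edges with both ends in $R$. This set is connected. For a group $Y$, let $N(Y)$ be the disjoint union of the sets $N(R)$, $R\in Y$.

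The boundary $\partial N(Y)$ consists of disjoint Jordan curves. They cross $G$ at $B(Y)=\sum_{R\in Y}B(R)$ points, called *ports*. Represent each face by a *token*, a point of that face interior to the disk of an incident vertex. Each disk holds at most three tokens.

We use three objects associated with a group $Y$.

- A *route* is a directed subarc of a geodesic between two distinct ports. It may leave and re-enter $N(Y)$. By (C), two routes meet in a connected set or not at all. In particular there are at most $B(Y)^2$ routes.
- The *shadow* of a route $A$ is the set of tokens in the components of $N(Y)\setminus A$ that touch $A$ from the left.
- A *ladder* is a directed Jordan curve $A_1\rho_1A_2\rho_2$, where $A_1,A_2$ are routes and the *rungs* $\rho_1,\rho_2$ are arcs of $\partial N(Y)$. Its *content* is the set of tokens of $N(Y)$ on its left.

The number of ladders may be quadratic in the number of routes. The next lemma removes this blow-up.

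**Lemma 3.2.** *For each group $Y$ there are $O(B(Y)^2\log^6 n)$ sets of tokens such that the content of every ladder of $Y$ is a disjoint union of two of them.*

*Proof:* **Step 1: signatures.** On each boundary curve, put one mark between every two consecutive ports and number the marks $0,1,2,\dots$ cyclically. The rank of a mark is the exponent of 2 in its number, and mark 0 has the highest rank. An arc between distinct ports contains a unique mark of highest rank, its *pivot*. As in a range tree, the arcs that leave a fixed port in a fixed direction have only $O(\log n)$ different pivots.

Consider a rung $\rho_i$ with ends $a\in A_1$ and $c\in A_2$, and let $m_i$ be its pivot. Continue along the boundary curve beyond $c$ to the first point $a^+$ of $A_1$, which may be $a$ itself. Let $v$ be the pivot of this continuation. Likewise continue beyond $a$ to the first point of $A_2$, and let $u$ be the pivot of that continuation.

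Let $I_i$ be the directed arc from $m_i$ through $a$ to $u$, and $J_i$ the directed arc from $m_i$ through $c$ to $v$. Then

$$A_2\cap I_i=\emptyset,\qquad A_1\cap J_i=\emptyset. \tag{1}$$

The *signature* of the ladder is $(I_1,J_1,I_2,J_2)$.

The route $A_1$ and the direction of $\rho_i$ determine $a$ and $a^+$. Each of $m_i,u,v$ is the pivot of an arc with an end at $a$ or $a^+$. So a route occurs as $A_1$ in $O(\log^6 n)$ signatures, and the same holds for $A_2$.

Cut the ladder at $m_1$ and $m_2$. This gives a half $\alpha$ from $m_2$ to $m_1$ containing $A_1$, and a half $\beta$ from $m_1$ to $m_2$ containing $A_2$. A half is determined by its route and the signature.

**Step 2: mixing halves.** Let $\alpha\beta$ and $\alpha'\beta'$ be ladders with the same signature, and let $A_2'$ be the route of $\beta'$. We claim that

$$\alpha\cap\beta'=\{m_1,m_2\}\cup(A_1\cap A_2').$$

By (1), neither route meets the half-rungs of the other half. In particular, no half-rung of $\alpha$ or $\beta'$ contains the port end of a half-rung of the other. Two half-rungs at the same mark leave it in opposite directions, so they meet only there. Of two half-rungs at different marks, neither contains the other's mark, because $\alpha$ and $\beta'$ are simple arcs with ends $m_1,m_2$. Neither then contains an endpoint of the other, so they are disjoint. This proves the claim.

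Let $w_{\alpha\beta'}$ be the winding function of the closed curve $\alpha\beta'$, normalized to be 1 just left of $m_1$. Let $\delta(\alpha\beta')$ be its value just left of $m_2$ minus its value just left of $m_1$. We show that

$$\delta(\alpha\beta')\in\{-1,0,1\},\qquad \delta(\alpha\beta')=0\ \Longrightarrow\ w_{\alpha\beta'}\in\{0,1\}. \tag{2}$$

If $A_1\cap A_2'$ is empty, then $\alpha\beta'$ is a Jordan curve, so $\delta=0$ and (2) holds.

Otherwise the intersection is a point or an arc. Contract it to a point. The curve becomes two simple loops, one through each $m_i$, which meet only at that point. They bound disjoint open disks $D_1,D_2$, and

$$w_{\alpha\beta'}=\text{const}+\sigma_1\mathbf 1_{D_1}+\sigma_2\mathbf 1_{D_2},\qquad\sigma_i\in\{-1,1\}.$$

Thus $\delta=\max(\sigma_2,0)-\max(\sigma_1,0)$. If $\delta=0$, the two signs agree. The function then takes two consecutive values, and the larger is taken just left of $m_1$. This proves (2).

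**Step 3: types.** For each signature, fix the second half $\beta_0$ of one ladder with that signature. The *type* of a ladder $\alpha\beta$ is its signature together with $\delta(\alpha\beta_0)$. By (2), each signature has at most three types.

If $\alpha\beta$ and $\alpha'\beta'$ have the same type, linearity gives

$$\delta(\alpha\beta')=\delta(\alpha\beta_0)+\delta(\alpha'\beta')-\delta(\alpha'\beta_0)=0.$$

Here $\delta(\alpha'\beta')=0$ because $\alpha'\beta'$ is a Jordan curve.

Fix a type, and let $\mathcal A$ and $\mathcal B$ be its sets of first and second halves. For each token $x$ of $N(Y)$, the matrix $(w_{\alpha\beta}(x))_{\alpha\in\mathcal A,\beta\in\mathcal B}$ has entries in $\{0,1\}$ by (2). By linearity it has the form $f(\alpha)+g(\beta)$ with integer-valued $f$ and $g$. If both were nonconstant, two entries would differ by at least 2. So the matrix depends only on $\alpha$ or only on $\beta$.

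Call $x$ a *first* token if its matrix depends only on $\alpha$, including the constant case. Call it a *second* token otherwise. For each $\alpha\in\mathcal A$, store the set of first tokens whose entry at $\alpha$ is 1. For each $\beta\in\mathcal B$, store the set of second tokens whose entry at $\beta$ is 1.

The content of a ladder $\alpha\beta$ of this type consists of the tokens with $w_{\alpha\beta}=1$. It is therefore the disjoint union of the sets stored for $\alpha$ and $\beta$. By Step 1, each route accounts for $O(\log^6 n)$ sets. □

Our p-sums are the single tokens and, for each group $Y$, the set of all tokens of $N(Y)$, all shadows, and the sets of Lemma 3.2.

**Lemma 3.3.** *There are $O(8^\tau n\log^7 n)$ p-sums.*

*Proof:* A piece belongs to at most $\tau2^\tau$ frames. A frame has at most $\tau+1$ members and contains at most $2^{\tau+1}$ groups. By Cauchy–Schwarz and Lemma 3.1,

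$$\sum_Y B(Y)^2\le(\tau+1)\,\tau\,2^{2\tau+1}\sum_R B(R)^2=O(8^\tau n\log n).$$

Now apply Lemma 3.2. □

### C. Analysis of the cells of a query

Fix a $k$-gon with boundary cycle $Z$, and let $\Omega$ be the closed disk on the left of $Z$. A *cell* of a piece $R$ is a component of $\Omega\cap N(R)$. The cells of a group are the cells of its members, and they are pairwise disjoint.

A cell that misses $Z$ is all of $N(R)$, since $N(R)$ is connected. We call it *floating*. For any other cell $K$, let $\deg K$ be the number of sides it meets. Call $K$ *major* if it contains a corner or $\deg K\ge3$, and *minor* otherwise. A cell that contains a major cell is major.

In a collection of disjoint cells, we form two kinds of *classes*:

- each major cell is a class by itself;
- for each pair of sides, the minor cells that meet both sides form a class, if there are any.

For each side met by a class, take the smallest subarc of that side containing all points of the class on it. The *span* of the class is the union of these intervals.

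**Lemma 3.4.** *If a collection of disjoint cells meets only $t$ sides, then its major cells have total degree at most $8t$, and it has at most $3t$ classes of minor cells.*

*Proof:* Put a node for each of the $t$ sides outside $\Omega$, and join it to each cell that meets the side. Contracting the cells gives a simple planar bipartite graph.

Suppose $p$ cells have degree at least three, with total degree $\Delta$. Then $\Delta\le2(t+p)\le2t+2\Delta/3$, so $\Delta\le6t$. Every other major cell has degree two and contains a corner, and there are at most $t$ of these.

Finally, one cell from each minor class defines an edge of a simple planar graph on the $t$ sides. □

**Lemma 3.5.** *In a collection of disjoint cells, suppose a cell $K$ meets the span of a class to which it does not belong. Then $K$ is minor, has degree one, and meets $Z$ only in one interval of that span. Moreover, different classes have disjoint spans.*

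*Proof:* The cell $K$ has a point on some side $P$ strictly between two points $x,z$ of the class. If $x$ and $z$ lie in one cell, (N) confines $K\cap Z$ to the open arc $xz$ of $P$.

Otherwise $x$ and $z$ lie in two minor cells, which meet a second side $P'$ at points $x'$ and $z'$. Now (N) confines $K\cap Z$ to the open arcs $xz\subset P$ and $x'z'\subset P'$. So $K$ is minor. It misses $P'$, since otherwise it would belong to the class.

If two spans intersect, one contains an endpoint of an interval of the other. That endpoint lies in a cell that is major or has degree two, contradicting the first assertion. □

### D. Answering queries

For a major cell $K$ of a piece $R$, let $U(K)$ be the set of tokens in the cells of $R$ that meet the span of $K$. The root piece has a single cell, whose span is $Z$. For this cell, $U(K)$ is the whole query range.

**Lemma 3.6.** *Let $K$ be a major cell of $R$, and let $X$ be a frame of $R$. Then $U(K)$ is the disjoint union of $O(\deg K)$ p-sums and the sets $U(K')$, where $K'$ ranges over the major cells of $X$ contained in $K$.*

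*Proof:* We begin with an observation. Let $Y$ be a group and $A$ an arc of a side. Suppose every cell of $Y$ that meets $A$ is minor and meets $Z$ only in $A$. If there are such cells, the first and last points of $A\cap N(Y)$ are ports, and the tokens in these cells form exactly the shadow of the route between those ports.

Let $S$ be the span of $K$, and let $\mathcal F$ be the set of cells of $R$ that meet $S$. By Lemma 3.5, these cells meet $Z$ only in $S$, and $K$ is the only major one.

The tokens of $U(K)$ are partitioned among the cells of $X$ contained in members of $\mathcal F$. The floating ones are entire members of $X$, so together they form one p-sum. The others are exactly the cells of $X$ that meet $S$. Call this collection $\mathcal C$. Its cells meet $Z$ only in $S$, and its major cells are exactly the major cells of $X$ inside $K$.

Form the classes of $\mathcal C$. Their spans lie in $S$. By Lemmas 3.4 and 3.5, the spans are disjoint and consist of $O(\deg K)$ intervals in total. Every cell of $\mathcal C$ meets at most one span. We collect the cells in three cases.

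*Case 1: the span of a major cell $K'$.* Let $R'\in X$ be the piece of $K'$. The cells of $R'$ that meet this span contribute $U(K')$. By Lemma 3.5 and the observation, the cells of $X\setminus\{R'\}$ contribute at most one shadow for each interval of the span.

*Case 2: the span of a minor class.* This span consists of two disjoint routes, $A_1$ from $a$ to $a'$ and $A_2$ from $c$ to $c'$, both directed along $Z$.

The points $a'$ and $c$ lie in one cell $K_1$. Otherwise their two cells, each of which meets both routes, would violate (N). Follow $\partial N(X)$ from $a'$ into $\Omega$ until it next meets $Z$. This arc $\rho_1$ cuts $\Omega$ in two. The cell $K_1$ is connected and lies on only one side of $\rho_1$. So $\rho_1$ ends at the first point of $K_1$ after $a'$ along $Z$, which is $c$. In the same way we obtain a disjoint arc $\rho_2$ from $c'$ to $a$.

The curve $A_1\rho_1A_2\rho_2$ bounds a disk $\Omega'\subset\Omega$ on its left. Along both rungs, $N(X)$ lies locally on the side of $\Omega'$. Hence each cell of $X$ is either contained in $\Omega'$ or disjoint from it. A non-floating cell is contained in $\Omega'$ exactly when it meets $A_1\cup A_2$.

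Let $Y$ consist of the pieces $R'\in X$ for which $N(R')$ meets $A_1\cup A_2$. The group $Y$ has no floating cell, and the curve is a ladder of $Y$. Its content is exactly the set of tokens in the cells that meet the span. By Lemma 3.2, this takes two p-sums.

*Case 3: cells that meet no span.* These cells are minor and have degree one. Removing the spans from the intervals of $S$ leaves $O(\deg K)$ arcs, and every cell that meets one of these arcs belongs to this case.

Such a cell meets only one of the arcs. Otherwise two of its points on a side would enclose a point of a cell in some class. By (N), that cell would be minor of degree one, which is impossible. By the observation, each arc contributes at most one shadow. □

**Lemma 3.7.** *Every $k$-gon is a disjoint union of $O(k\cdot\min\{\log n,\ k+(\log n)/\tau\})$ p-sums.*

*Proof:* The major cells of all pieces form a tree of depth $O(\log n)$. The parent of a cell is the cell of the parent piece that contains it. Cells at the same depth are disjoint, so their degrees sum to $O(k)$ by Lemma 3.4. The leaves are also disjoint, so there are $O(k)$ leaves and $O(k)$ nodes that have a sibling.

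We decompose $U(K)$ recursively, starting at the root. If the piece of $K$ is a singleton, use at most three single tokens. Otherwise walk down from $K$ as long as all of the following hold:

- the current node has exactly one child;
- the piece of that child is not a singleton;
- the depth of that child is not a multiple of $\tau$.

The walk takes fewer than $\tau$ steps, so its pieces define a frame $X$. The major cells of $X$ inside $K$ are exactly the children of the last node. Apply Lemma 3.6 and recurse on these children.

A call at $K$ uses $O(\deg K)$ p-sums. Summing over all depths gives $O(k\log n)$. For the other bound, the calls at depths divisible by $\tau$ use $O(k+k(\log n)/\tau)$ p-sums in total. Every remaining call is at a leaf or at a node with a sibling. There are $O(k)$ of these, and each uses $O(k)$ p-sums. □

Lemmas 3.3 and 3.7 give the main result.

**Theorem 3.8.** *Let $G$ be a connected undirected plane graph with $n$ vertices and unique shortest paths, and let $\tau\ge1$ be an integer. There is a family of $O(8^\tau n\log^7 n)$ sets of faces such that, for every $k$, every $k$-gon is a disjoint union of*

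$$O\left(k\cdot\min\left\{\log n,\ k+\frac{\log n}{\tau}\right\}\right)$$

*members of the family.*

For $\tau=O(\log n)$, the groups and ladders can be enumerated in polynomial time. The family and the decomposition of a query can therefore be computed in polynomial time.

## IV. A Matching Lower Bound with Subtraction

A *linear scheme* over a field $\mathbb F$ stores arbitrary vectors indexed by the faces. It has *cost* $h$ if the indicator vector of every 3-gon is a linear combination of at most $h$ stored vectors. Disjoint unions and differential forms are both special cases.

Our hard paths are the consistent digital segments of [6]. The counting argument adapts the idea of Pătraşcu's butterfly lower bound [12].

### A. The graph and the queries

Let $n$ be large. Let $D$ be the least power of two with $D\ge(4e\log n)^2$. Let $L=D^d$, where $d$ is the largest integer with $6L^2\le n$. For an integer $x=\sum_i x_i2^i$ written in binary, put $\varphi(x)=\sum_i x_i2^{-i-1}$.

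The vertices are the integer points $(x,y)$ with $0\le x<2L$ and $0\le y<3L$. Horizontal and vertical grid edges have length 1. Each *diagonal* from $(x,y)$ to $(x+1,y+1)$ has length $1+\varphi(x)/(2L)$. We say that it lies in column $x$.

Choose the following independently and uniformly:

- an integer $b\in[L,2L)$;
- an integer $y\in[0,L)$;
- a multiple $\theta$ of $1/L$ in $(1/2,1]$.

Start at $(0,y)$ and take $b$ steps to the right. In column $x$, use the diagonal if $\varphi(x)<\theta$, and the horizontal edge otherwise. The path ends at some $(b,y+u)$.

This is the unique shortest path between its ends. Its length is below $b+1$, and every path with only $b$ edges must use diagonals in exactly $u$ columns. Our path uses the cheapest such columns. The horizontal and vertical segments joining its ends to $(b,y)$ are also unique shortest paths.

The first step is a diagonal, so these three paths form a simple cycle. Let $Q$ be the 3-gon they enclose. A sufficiently small generic perturbation of the lengths makes all other shortest paths unique as well.

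For $1\le j\le d$, divide the columns into aligned *blocks* of $D^j$ columns. On each block, the values of $\varphi$ form a progression with difference $D^{-j}$ that starts below $D^{-j}$. Consider the block just before the one containing $b$. Exactly one of its columns satisfies

$$\theta-D^{-j}\le\varphi(x)<\theta.$$

Let $E_j(Q)$ be the diagonal that the path uses in this column. Among the diagonals of the path in that block, it has the largest value of $\varphi$.

**Lemma 4.1.** *The following hold.*

1. *Each value of $E_j$ has probability at most $2/L^2$.*
2. *For $j<d$, each value of $E_j$ is compatible with at most $3D$ values of $E_{j+1}$.*
3. *The values $E_1,\dots,E_d$ leave at most $D$ possibilities for $(b,y,\theta)$.*
4. *If the indicator vectors of some of these queries span a space of dimension $r$, then $E_j$ takes at most $2r$ values on them.*

*Proof:* (1) A value of $E_j$ restricts $b$ to one block and $\theta$ to a window of length $D^{-j}$. Given $b$ and $\theta$, it determines $y$. The probability is at most $(D^j/L)(2D^{-j})(1/L)$.

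(2) The value of $E_j$ determines the block of size $D^{j+1}$ containing $b$, and $E_j$ lies in that block or its predecessor. In these two blocks, at most $2D$ columns have $\varphi$ in the window for $\theta$. So there are at most $2D+1$ possible patterns of steps there. The pattern and the edge $E_j$ determine $E_{j+1}$.

(3) The value of $E_1$ leaves $D$ choices for $b$. The value of $E_d$ determines $\theta$, and then $y$.

(4) For each diagonal, subtract the coordinate of the face above it from that of the face below it. This linear map sends the indicator of $Q$ to the indicator of the diagonals on its boundary.

Fix a parity. Keep only the coordinates in blocks whose index has that parity, and only the queries whose $E_j$ lies in such a block. Order the coordinates by block and then by $\varphi$, breaking ties arbitrarily. Then $E_j(Q)$ is the last nonzero coordinate of the image of $Q$. Vectors with different last nonzero coordinates are independent, so each parity contributes at most $r$ values. □

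### B. The storage and query trade-off

**Theorem 4.2.** *For every large $n$ there is a plane graph with at most $n$ vertices and unique shortest paths with the following property. For every $s\ge1$ and every field, a linear scheme that stores at most $sn$ vectors has cost $\Omega(\log n/\log(s\log n))$.*

*Proof:* We may assume that the cost $h$ is at most $\log n$. Fix a representation of each query. Draw $q=L^2/(8D)$ independent queries $Q_1,\dots,Q_q$ as above. Note that $hq\le n<48D^3q$.

Let $W$ record the set $C$ of stored vectors used by these queries, together with the unordered sets

$$\mathcal E_j=\{E_j(Q_i):1\le i\le q\},\qquad 1\le j\le d.$$

We have $|C|\le hq$. By Lemma 4.1(4), the queries in the span of $C$ have at most $2hq$ values of $E_j$. The set $\mathcal E_j$ consists of at most $q$ of these values. Using $\sum_{i\le a}\binom Mi\le(eM/a)^a$, we bound the entropy of $W$ by

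$$H(W)\le q\left[h\log(48esD^3)+d\log(2eh)\right]. \tag{3}$$

Next we bound $H(Q_1\mid W)$. Naming $E_1(Q_1)$ within $\mathcal E_1$ takes at most $\log q$ bits. Given $E_j(Q_1)$, the next value $E_{j+1}(Q_1)$ is a compatible member of $\mathcal E_{j+1}$. By independence and Lemma 4.1(1,2), the expected number of compatible members is at most

$$1+q\cdot3D\cdot\frac2{L^2}<2.$$

By concavity of the logarithm, each such step has conditional entropy at most one bit. Lemma 4.1(3) now gives

$$H(Q_1\mid W)\le\log q+d+\log D=2\log L+d-3.$$

Regarding each query as its parameter triple, $H(Q_1)=3\log L-1$. Independence and symmetry give $qH(Q_1)\le H(W)+qH(Q_1\mid W)$. Together with (3), this yields

$$\log L\le h\log(48esD^3)+d\log(4eh).$$

By the choice of $D$, the last term is at most $\frac d2\log D=\frac12\log L$. The theorem follows because $\log L=\Omega(\log n)$ and $D=O(\log^2 n)$. □

**Corollary 4.3.** *Fix $k\ge3$, let $n$ be large, and let $\log^8 n\le s\le n$. Over connected undirected plane graphs with at most $n$ vertices and unique shortest paths, the optimal worst-case number of terms per $k$-gon with storage $sn$ is $\Theta(\log n/\log s)$. This holds both for disjoint unions and for linear combinations over any field.*

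*Proof:* Since $s/\log^7 n\ge s^{1/8}$, Theorem 3.8 applies with some $\tau=\Omega(\log s)$. The lower bound is Theorem 4.2. □

## V. Conclusion

For disks bounded by a fixed number of shortest paths, subtraction saves at most a constant factor in worst-case query cost once the storage is at least $n\log^8 n$. Maxima and mergeable sketches can be retrieved from as few partial sums as counts, up to that factor.

Two questions remain open. The first is whether the p-sums of a query can be located from its corners in polylogarithmic time. The second is whether the theorem extends to directed graphs, or to sides taken from two different metrics. In those settings two sides can cross many times, and Step 2 of Lemma 3.2 no longer applies.
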